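# Under the PFN Mask, Transformers Learn Posterior Predictive Distributions at the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-data fitted networks (PFNs) approximate a posterior predictive distribution (PPD) in one forward pass. For Gaussian process regression, Kang, Lee and Cheng (2026) constructed a transformer whose error decays exponentially in depth. Its first layer lets the training examples attend to the test point, which the attention mask of a PFN forbids. We determine what is achievable under this mask. For well-conditioned problems with noise variance $\sigma^2$, total variation error $\epsilon$ takes width times depth $\widetilde\Theta(\sigma^{-4}\epsilon^{-2})$ at logarithmic precision, in the worst case over kernels. The predictive mean alone takes polylogarithmic size, and so does the whole PPD once the mask is lifted in one layer. The upper bound is a deterministic network that turns label noise into Monte Carlo probes. The lower bound is unconditional, allows any depth, and allows weights that depend on the prior. At low noise it gives a constant error for every masked network of size at most the context length.

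## 1. Introduction

A prior-data fitted network is a transformer trained on synthetic datasets to map a context $\mathcal D_n=\{(x_i,y_i)\}_{i\le n}$ and a query $x$ to the Bayesian predictive law of the response (Müller et al., 2022). PFNs underlie tabular foundation models (Hollmann et al., 2023; 2025). They also serve as surrogates in Bayesian optimization (Müller et al., 2023), where decisions depend on the predictive variance as well as the mean.

Most theory concerns the mean. Attention layers can run iterative solvers for kernel regression, both with kernel attention (Cheng et al., 2024) and with softmax attention (Yan et al., 2026). Young (2026) uses the connection with polynomial iterations to prove depth lower bounds for transformer neural processes. Kang et al. (2026) treat the full PPD of Gaussian process (GP) regression. Their network has token dimension $d+4$ and runs one Richardson iteration for the mean and one for the variance. Both converge geometrically, so in their account uncertainty costs no more than point prediction.

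The variance iteration, however, has the right-hand side $k_x=(\kappa(x_i,x))_{i\le n}$. To load it, their first layer makes every context token attend to the query. In a PFN the context tokens attend only to one another (Hollmann et al., 2023, Figure 1b), so that the context is encoded once and reused for all test points. Their theorem therefore leaves open how well the PFN architecture can compute a predictive variance.

A similar question arises in GP software, where an $n$-vector suffices to cache the mean but variances use low-rank approximations (Pleiss et al., 2018). The closest lower bound we know is due to Andoni et al. (2016): a sketch of a positive semidefinite matrix needs $\Omega(n/\epsilon^2)$ bits to answer a quadratic form query to relative error $\epsilon$. Their decoder has no further access to the matrix. A transformer retains the inputs and can evaluate the kernel again, adaptively, in every layer. Its weights have also been fitted to that kernel. Chakraborty et al. (2018) allow further access to the matrix, but for exact discrete problems. Communication arguments have also given transformer lower bounds for discrete tasks (Sanford et al., 2023; Chen et al., 2024).

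**Contributions.** We measure a network by its size $S=\text{width}\times\text{depth}\times\text{precision}$.

1. We construct a masked transformer that approximates the GP PPD, using one set of weights for all kernels (Theorem 3.1). At bounded condition number its error is $\widetilde O(\sigma^{-2}S^{-1/2})$, and width and depth can be traded for each other.
2. We prove a matching lower bound (Theorem 4.1). There are smooth kernels on the real line for which every masked transformer with $S\le n$ has error at least $c\min\{1,\sigma^{-2}n^{-1/2}\}$. This holds for a fixed design with condition number at most $2$, and also for an i.i.d. design. The main tool is an interactive communication bound for quadratic forms (Theorem 4.2).
3. We deduce that the mask raises the necessary size from polylogarithmic to $\widetilde\Theta(\sigma^{-4}\epsilon^{-2})$, and that the increase is due entirely to the variance (Corollary 5.1).

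## 2. Background and Problem Setup

**GP regression.** Let $f\sim\mathrm{GP}(0,\kappa)$ on $\mathbb R^d$ with $\kappa(x,x)\le1$. Each label is $f(x_i)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $0<\sigma\le1$. Write $Y$ for the label vector, $G$ for the Gram matrix and $A=G+\sigma^2I$. The PPD is $p_n=\mathcal N(\mu,\tau)$, where
$$
\mu=k_x^\top A^{-1}Y,\qquad \tau=\sigma^2+\kappa(x,x)-V_x,\qquad V_x=k_x^\top A^{-1}k_x .
$$
We have $0\le V_x\le\kappa(x,x)\le 1$. The error of a predictive distribution $q$ is $\mathrm E\,\mathrm{TV}(p_n,q)$, with labels drawn from the prior.

**Transformer architecture.** Tokens lie in $\mathbb R^m$. They start as $z_i=(x_i,y_i,0)$ for $i\le n$ and $z_{n+1}=(x,0,0)$. Each of $L$ layers applies
$$
z_j\leftarrow z_j+\sum_h \mathbf O_h\sum_{i=1}^{n+1}M^h_{ij}\,\kappa(\mathbf K_hz_i,\mathbf Q_hz_j)\,\mathbf V_hz_i+\mathrm{MLP}(z_j). \tag{1}
$$
As in Kang et al. (2026), attention uses the prior kernel, and the $M^h$ are binary masks. The key dimensions of the heads sum to at most $m$, as do their value dimensions. The MLP has at most $4m$ ReLU units, so it includes their linear skip term.

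Weights, tokens and kernel values are rounded to $p$ bits, under a convention fixed in advance. The *size* is $S=mLp$. Our lower bound also allows softmax heads, normalized kernel attention, layer normalization and positional encodings.

**The PFN mask.** A transformer is *masked* if $M^h_{n+1,j}=0$ for all $j\le n$, in every head and layer. The context tokens may attend to one another freely, but they do not depend on $x$.

**Output heads.** An output head maps the final query token to a distribution. Our construction uses a Gaussian head, which reads two coordinates $(\hat\mu,\hat s)$ and returns $\mathcal N(\hat\mu,\sigma^2+\max\{\hat s,0\})$. Kang et al. (2026, Section 4) show how to convert such moments to binned probabilities. Our lower bound allows any family of output heads fixed in advance, including binned MLP heads.

## 3. Masked Attention Samples the Predictive Variance

**A query-independent right-hand side.** If $\xi$ is a random vector with $\mathrm E\,\xi\xi^\top=I/3$, then
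$$
V_x=3\,\mathrm E\,(k_x^\top A^{-1/2}\xi)^2 .
$$
The context can compute $A^{-1/2}\xi$ without seeing $x$, and the query can read its inner product with $k_x$ through attention. This is the random probing idea of Hutchinson (1989); Papandreou and Yuille (2010) estimate Gaussian variances by a related sampling method.

**Probes from label noise.** A deterministic network without positional encodings needs a source of randomness. The labels provide one, since $V_x$ does not depend on them. Let $\Lambda(\theta)=4\,\mathrm{dist}(\theta,\mathbb Z)-1$. We use the probes
$$
\xi^{(j)}=\big(\Lambda(j\omega y_1),\dots,\Lambda(j\omega y_n)\big)^\top,\qquad j=1,\dots,J. \tag{2}
$$
For large $\omega$, the fractional parts of the $\omega y_i$ are nearly independent and uniform. The probes are dependent across $j$, but their average still converges at rate $J^{-1/2}$ (Lemma B.1).

**Theorem 3.1 (Masked PPD approximation).** *Fix $n_{\max}\ge2$, $\epsilon\in(0,1]$ and $\sigma^2\le\lambda_-\le\lambda_+\le n_{\max}+1$. Put $\chi=\lambda_+/\lambda_-$ and $U=n_{\max}/(\sigma\epsilon)$. For every width $m\ge d+5$ and precision $p\ge C\log U$, there is a single-head masked transformer of depth*
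$$
L\le C\Big(1+\frac1{(m-d)\,\sigma^4\epsilon^2}\Big)\chi\log U
$$
*such that $\mathrm E_Y\mathrm{TV}(p_n,q)\le\epsilon$. The bound holds for every kernel, every $n\le n_{\max}$, and all exactly representable inputs for which the spectrum of $A$ lies in $[\lambda_-,\lambda_+]$. Here $C$ is an absolute constant.*

The choice $[\lambda_-,\lambda_+]=[\sigma^2,n_{\max}+1]$ covers every design.

**Remark 3.2 (Two easier tasks).** The first step of the proof computes $\mu$ to expected error $\sigma\epsilon$ under the mask, with width $d+5$ and depth $O(\chi\log U)$. If the context may read the query in one layer, the same width and depth give the whole PPD to error $\epsilon$. The latter statement is a finite-precision form of Theorem 3.1 of Kang et al. (2026).

## 4. The Monte Carlo Rate Is Optimal

**Cached predictors.** The lower bound uses only the flow of information in a masked network. A *cached predictor with budget $K$* is a fixed program that receives a query $x$ and an advice string $s$ of at most $Kn^2$ bits. The advice may depend arbitrarily on $\kappa$ and $\mathcal D_n$, but not on $x$. In each round, the program:

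1. chooses a list of pairs of points, as a function of $s$, $x$ and its earlier states;
2. receives the rounded values of $\kappa$ at those pairs;
3. computes a new state from everything it has seen.

The states have at most $Kn$ bits in total. The kernel values have at most $Kn^2$ bits in total and at least one bit each. The number of rounds, all lengths and the rounding rule are determined by $s$. The output distribution is a function of $s$, $x$ and the states. Computation is unrestricted, and all maps are measurable.

One such program, with an absolute constant $K$, simulates every masked transformer with $S\le n$ whose output head is specified by at most $n^2$ bits. The advice lists the architecture, the $O(m^2Lp)$ bits of weights, the output head, the query's mask entries, and the $nmLp$ bits of context tokens from all layers. The states are the query tokens, which take $mLp$ bits. The query's attention heads use at most $(n+1)mL$ kernel values, at arguments determined by the advice and the current query token.

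**Theorem 4.1 (Lower bound).** *There are constants $c\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\sigma\le1$. For each design below there is a $C^\infty$ kernel on $\mathbb R$, with $\kappa(x,x)\le1$, such that every masked transformer with $S\le n$ and an output head of at most $n^2$ bits satisfies*
$$
\mathrm E\,\mathrm{TV}(p_n,q)\ \ge\ c\,\min\Big\{1,\frac1{\sigma^2\sqrt n}\Big\}. \tag{3}
$$

*(a) Fixed design: $x_i=i$, and $x$ is uniform on $\{n+1,\dots,n^5\}$. Here the spectrum of $G$ lies in $[1/4,1/2]$.*

*(b) Random design: $x_1,\dots,x_n,x$ are i.i.d. uniform on $\{1,\dots,n^5\}$. Here $\|G\|\le15$ with probability at least $1-n^{-2}$.*

*The same holds for any cached predictor with budget $K$, with $c$ and $n_0$ depending only on $K$.*

The kernel is chosen before the weights, so (3) applies whatever the pretraining procedure. By Pinsker's inequality, the excess negative log likelihood is at least $2c^2\min\{1,1/(\sigma^4n)\}$.

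**The hard prior.** We use Bayesian linear regression on $N\asymp n$ random features, plus a small independent effect at each site. Let $\pi$ be the uniform law on symmetric $N\times N$ matrices with $\frac14I\preceq\Sigma\preceq\frac12I$. Put $\gamma_0=N^{-1/2}$. Independently draw $\Sigma\sim\pi$ and, for each site $a\in\{1,\dots,n^5\}$, draw $w_a\sim\mathcal N(0,I_N)$ and $\gamma_a\sim\mathrm{Unif}[0,\gamma_0]$. Set
$$
\kappa(a,b)=\frac1N w_a^\top\Sigma w_b+\gamma_a\mathbf 1_{a=b}. \tag{4}
$$
Extend this to $\mathbb R$ as $\sum_{a,b}\psi(x-a)\psi(x'-b)\kappa(a,b)$. Here $\psi$ is a smooth bump supported in $(-\frac12,\frac12)$, with $0\le\psi\le\psi(0)=1$. The extension is smooth and positive semidefinite, and each of its values involves at most one entry of (4).

**From variances to communication.** The off-diagonal kernel values at a query $x$ are determined by $v=\Sigma w_x$ and the other sites' features. The explained variance $V_x$ is a quadratic form in $v$ whose matrix depends on $\Sigma$. This leads to an asymmetric communication problem in the sense of Miltersen et al. (1998).

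**Theorem 4.2 (Quadratic forms).** *For all $K\ge1$ and $\zeta\in(0,1)$ there is $\delta>0$ such that the following holds for large $N$. Fix $0\preceq E\preceq2I$. Bob holds $\Sigma$, and Alice holds $v\sim\mathcal N(0,\Sigma^2)$. They run a deterministic protocol with prescribed message lengths and any number of rounds. Alice sends at most $KN$ bits, Bob sends at most $KN^2$ bits, and Alice outputs $\theta\in\mathbb R$. Then*
$$
\mathrm P_v\Big(\big|\theta-v^\top(\Sigma+E)^{-1}v\big|\le\delta\sqrt N\Big)\le\zeta
$$
*for all $\Sigma$ outside a set of $\pi$-measure at most $e^{-KN^2}$.*

The proof shows that a random quadratic form remains spread out on any set of Gaussian measure $e^{-O(N)}$. This step follows the geometric approach to the gap-Hamming problem (Chakrabarti and Regev, 2012; Sherstov, 2012).

That approach needs independent inputs, whereas the law of $v$ depends strongly on $\Sigma$. We remove the dependence by conditioning on one noisy matrix (Lemma B.5). This is a Hubbard–Stratonovich transformation, of the kind used for spin systems by Bauerschmidt and Bodineau (2019). Finally, the exceptional set is small enough to permit a union bound over all weights and caches.

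## 5. Size, Noise Level and Context Length

**The size law.** Call a problem *admissible* if $d=1$, $n\le n_{\max}$, the inputs are integers in $[1,n_{\max}^5]$, and the spectrum of $G$ lies in $[1/4,1/2]$. Let $S^*$ be the least $S$ such that each admissible problem is solved to error $\epsilon$ by some masked transformer of size at most $S$, with an output head of at most $S^2$ bits.

**Corollary 5.1.** *If $\epsilon$ is below an absolute constant and $n_{\max}\ge\sigma^{-4}\epsilon^{-2}$, then*
$$
\frac{1}{\sigma^4\epsilon^2}\ \lesssim\ S^*\ \lesssim\ \frac{\log^2n_{\max}}{\sigma^4\epsilon^2}.
$$
*Size $O(\log^2n_{\max})$ suffices for the mean under the mask, and for the whole PPD without it.*

**A separation at constant accuracy.** Take $\sigma^2=n^{-1/2}$ in Theorem 4.1(a). Every masked transformer of size at most $n$ has error at least $c$. An unmasked transformer of width $6$ and depth $O(\log n)$ has error at most $1/n$.

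**Longer contexts.** Kang et al. (2026) trace the difficulty of longer contexts to the growth of the condition number. Theorem 4.1(a) gives a second obstruction, which remains when the condition number is at most $2$. To achieve error $o(n^{-1/2})$ at a fixed noise level, a masked network needs $S>n$. Its cached context tokens then occupy more than $n^2$ bits.

**Remark 5.2 (Other architectures).** The cached-predictor form of Theorem 4.1 permits an arbitrarily powerful context encoder. It also covers looped layers and private scratch tokens for the query, provided their bits are counted. Low-rank variance caches and inducing-point approximations are covered in the same way, when they access the kernel through evaluations.

## 6. Discussion

Under the PFN mask, the two moments of a GP prediction have different worst-case costs. The mean is a linear solve that can be completed before the query arrives. The variance is a quadratic form whose argument arrives later, and random probing evaluates it optimally up to logarithmic factors. One unmasked layer restores geometric convergence, but the context must then be processed again for each query.

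The lower bound is a worst-case statement over kernels. The kernels (4) are smooth but nonstationary, and the proof uses the order $n^2$ degrees of freedom in their Gram matrices. It does not settle the rate for a particular kernel such as the RBF kernel in low dimension. It also assumes finite precision, and its constants are too weak to give numerical predictions for existing models.

The upper bound uses kernel attention and is an existence result. We do not claim that its dependence on the condition number is optimal, or that pretraining finds this construction.

## References

Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P., and Zhang, Q. On sketching quadratic forms. *ITCS*, 2016.

Bauerschmidt, R. and Bodineau, T. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

Chakrabarti, A. and Regev, O. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.*, 2012.

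Chakraborty, D., Kamma, L., and Larsen, K. G. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. *STOC*, 2018.

Chen, L., Peng, B., and Wu, H. Theoretical limitations of multi-layer transformer. arXiv:2412.02975, 2024.

Cheng, X., Chen, Y., and Sra, S. Transformers implement functional gradient descent to learn non-linear functions in context. *ICML*, 2024.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Hollmann, N., Müller, S., Eggensperger, K., and Hutter, F. TabPFN: A transformer that solves small tabular classification problems in a second. *ICLR*, 2023.

Hollmann, N., et al. Accurate predictions on small data with a tabular foundation model. *Nature*, 2025.

Hutchinson, M. F. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.*, 1989.

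Impagliazzo, R. and Kabanets, V. Constructive proofs of concentration bounds. *RANDOM*, 2010.

Kang, G., Lee, C. J., and Cheng, X. Transformers can learn posterior predictive distributions in-context. *ICML*, 2026. arXiv:2605.26713.

Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 1998.

Müller, S., Hollmann, N., Pineda Arango, S., Grabocka, J., and Hutter, F. Transformers can do Bayesian inference. *ICLR*, 2022.

Müller, S., Feurer, M., Hollmann, N., and Hutter, F. PFNs4BO: In-context learning for Bayesian optimization. *ICML*, 2023.

Papandreou, G. and Yuille, A. L. Gaussian sampling by local perturbations. *NeurIPS*, 2010.

Pleiss, G., Gardner, J. R., Weinberger, K. Q., and Wilson, A. G. Constant-time predictive distributions for Gaussian processes. *ICML*, 2018.

Sanford, C., Hsu, D., and Telgarsky, M. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

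Sherstov, A. A. The communication complexity of gap Hamming distance. *Theory of Computing*, 2012.

Yan, M., Li, D., Kulick, C., and Tang, S. Transformers can implement preconditioned Richardson iteration for in-context Gaussian kernel regression. arXiv:2605.08475, 2026.

Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

Young, R. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.

## A. Richardson Iteration for the Inverse Square Root

Let $\eta=1/\lambda_+$, $R=I-\eta A$ and $\rho=1-1/\chi$, so that $0\preceq R\preceq\rho I$. The coefficients $c_t=\binom{2t}t4^{-t}$ decrease in $t$ and satisfy $\sum_{t\ge0}c_tr^t=(1-r)^{-1/2}$ for $0\le r<1$.

**Lemma A.1.** *Define $\mu_T=\eta\sum_{t<T}k_x^\top R^tY$ and $u_T=\sqrt\eta\sum_{t<T}c_tR^tk_x$. Then*
$$
\mathrm E|\mu_T-\mu|\le\rho^T,\qquad V_x-2\rho^T\le\|u_T\|^2\le V_x .
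$$

*Proof.* We have $\mu-\mu_T=k_x^\top A^{-1}R^TY$ and $Y\sim\mathcal N(0,A)$. Hence $\mathrm E(\mu-\mu_T)^2=k_x^\top A^{-1}R^{2T}k_x\le\rho^{2T}$.

Since $c_{T+t}\le c_t$, the sum $\sum_{t<T}c_tr^t$ lies between $(1-r^T)(1-r)^{-1/2}$ and $(1-r)^{-1/2}$. Applying this to each eigenvalue of $R$ gives $(1-\rho^T)^2V_x\le\|u_T\|^2\le V_x$. Now use $V_x\le1$. ∎

## B. Auxiliary Lemmas

### B.1. Probes from Label Noise

**Lemma B.1.** *Let $\omega=\sigma^{-1}\sqrt{\log(en_{\max})}$ and $n\le n_{\max}$. For each fixed $u\in\mathbb R^n$, the probes (2) satisfy*
$$
\mathrm E\Big|\frac3J\sum_{j=1}^J(u^\top\xi^{(j)})^2-\|u\|^2\Big|\le\frac{3\|u\|^2}{\sqrt J}.
$$

*Proof.* Given $f$, the variables $\theta_i=\omega y_i\bmod1$ are independent wrapped Gaussians. Each has density at most
$$
1+2\sum_{k\ge1}e^{-2\pi^2k^2\omega^2\sigma^2}\le1+\frac1{2n}.
$$
Their joint density is therefore at most $2$. It suffices to bound the mean squared error by $9\|u\|^4/(2J)$ for independent uniform $\theta_i$.

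Put $\Psi(\theta,\theta')=\frac3J\sum_j\Lambda(j\theta)\Lambda(j\theta')$. The error equals
$$
\sum_iu_i^2\big(\Psi(\theta_i,\theta_i)-1\big)+2\sum_{i<i'}u_iu_{i'}\Psi(\theta_i,\theta_{i'}).
$$
All these terms are orthogonal, because $\int_0^1\Lambda=0$ and $\int_0^1\Lambda^2=1/3$. We use the Fourier series
$$
\Lambda(\theta)=-\frac8{\pi^2}\sum_{k\text{ odd}}\frac{\cos2\pi k\theta}{k^2},\qquad
3\Lambda(\theta)^2-1=\frac{12}{\pi^2}\sum_{k\ge1}\frac{\cos4\pi k\theta}{k^2}.
$$
Their coefficients have absolute sums $1$ and $2$. For fixed $k$, the functions $\cos2\pi jk\theta$ are orthogonal in $j$ and have squared norm $1/2$. The triangle inequality over the Fourier indices gives
$$
\|\Psi(\theta,\theta)-1\|_{L^2}\le\frac2J\sqrt{\frac J2},\qquad \|\Psi(\theta,\theta')\|_{L^2}\le\frac3J\sqrt{\frac J4}.
$$
So the mean squared error is at most $\frac2J\sum_iu_i^4+\frac9J\sum_{i<i'}u_i^2u_{i'}^2\le\frac9{2J}\|u\|^4$. ∎

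### B.2. Quadratic Forms on Large Sets

Let $\mathcal S$ be the space of symmetric $N\times N$ matrices with the Frobenius inner product, and let $D=\dim\mathcal S\le N^2$. Let $\Xi$ be a standard Gaussian element of $\mathcal S$, let $\Gamma$ be the law of $\Xi/\sqrt N$, and let $\nu=\mathcal N(0,I_N)$. Put $h=\lfloor N/2\rfloor$.

We use one fact about random matrices (Davidson and Szarek, 2001, Theorem II.13). For $n\ge N$, with probability at least $1-2e^{-t^2/2}$, the singular values of an $n\times N$ standard Gaussian matrix lie in
$$
\big[\sqrt n-\sqrt N-t,\ \sqrt n+\sqrt N+t\big]. \tag{5}
$$
Since $\Xi$ is the symmetric part of a square standard Gaussian matrix, $\|\Xi\|\le3\sqrt N$ with probability at least $1-2e^{-N/2}$.

**Lemma B.2.** *For each $K\ge1$ there is $\alpha>0$ such that, for $N\ge2$ and every subspace $\mathcal V\subset\mathcal S$ of dimension at most $h^2/2$,*
$$
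\nu\{v:\mathrm{dist}(vv^\top,\mathcal V)<\alpha N\}\le e^{-KN}.
$$

*Proof.* Let $g$ be a standard Gaussian vector. If $0\preceq H\preceq\lambda I$, $\operatorname{tr}H\ge t$ and $0<a\le1/e$, then
$$
\mathrm P(g^\top Hg\le at)\le(ea)^{t/(2\lambda)}. \tag{6}
$$
To see this, scale to $\lambda=1$ and let $\lambda_i\in[0,1]$ be the eigenvalues of $H$. Markov's inequality for $e^{-g^\top Hg/(2a)}$ bounds the probability by $e^{t/2}\prod_i(1+\lambda_i/a)^{-1/2}$. Then use $1+\lambda_i/a\ge(1+1/a)^{\lambda_i}$.

Let $u$ and $u'$ be the first and second blocks of $h$ coordinates of $v$. The corresponding off-diagonal blocks of the matrices in $\mathcal V$ form a subspace of $\mathbb R^{h\times h}$. Let $\mathcal P$ project onto its orthogonal complement, so that $\operatorname{rank}\mathcal P\ge h^2/2$. Then
$$
\mathrm{dist}(vv^\top,\mathcal V)^2\ge\|\mathcal P(uu'^\top)\|_F^2=u^\top H(u')u,\qquad 0\preceq H(u')\preceq\|u'\|^2I.
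$$
Moreover,
$$
\operatorname{tr}H(u')=\sum_i\|\mathcal P(e_iu'^\top)\|_F^2=u'^\top H_0u',
$$
where $0\preceq H_0\preceq hI$ and $\operatorname{tr}H_0=\operatorname{rank}\mathcal P$.

By (6), $\operatorname{tr}H(u')>a_1h^2/2$ except with probability $(ea_1)^{h/4}$. By Markov's inequality for $e^{\|u'\|^2/4}$, we have $\|u'\|^2\le C_1h$ except with probability $2^{h/2}e^{-C_1h/4}$. On these two events, (6) gives $u^\top H(u')u>a_1a_2h^2/2$ except with probability $(ea_2)^{a_1h/(4C_1)}$.

Choose $a_1$ small and $C_1$ large, and then $a_2$ small. Since $h\ge N/3$, the three exceptional probabilities then sum to at most $e^{-KN}$. Take $\alpha^2=a_1a_2/18$. ∎

**Lemma B.3.** *For all $K\ge1$ and $\zeta\in(0,1)$ there is $\delta>0$ such that the following holds for large $N$. For every probability measure $\nu'\le e^{KN}\nu$ and every measurable $\theta:\mathbb R^N\to\mathbb R$,*
$$
\Gamma\Big\{B:\ \nu'\big(|v^\top Bv-\theta(v)|\le\delta\sqrt N\big)\ge\zeta\Big\}\le e^{-KN^2}.
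$$

*Proof.* Denote the set of matrices by $\mathcal B$. Take $\alpha$ from Lemma B.2 with $K+1$ in place of $K$, and let $k=\lfloor h^2/2\rfloor\ge N^2/10$. Independently draw $B\sim\Gamma$ and $v_1,\dots,v_k\sim\nu'$. Consider the event that, for every $j$,
$$
|v_j^\top Bv_j-\theta(v_j)|\le\delta\sqrt N
\quad\text{and}\quad
\mathrm{dist}\big(v_jv_j^\top,\operatorname{span}\{v_iv_i^\top:i<j\}\big)\ge\alpha N .
$$
Fix $B\in\mathcal B$. Given its predecessors, $v_j$ meets both conditions with probability at least $\zeta-e^{-N}\ge\zeta/2$. So the event has probability at least $\Gamma(\mathcal B)(\zeta/2)^k$.

Now fix vectors that meet all the distance conditions. Given the preceding quadratic forms, $v_j^\top Bv_j=\langle B,v_jv_j^\top\rangle$ is Gaussian with standard deviation at least $\alpha\sqrt N$. It falls in a given interval of length $2\delta\sqrt N$ with probability at most $\delta/\alpha$. So the event has probability at most $(\delta/\alpha)^k$.

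Hence $\Gamma(\mathcal B)\le(2\delta/(\alpha\zeta))^k$, and $\delta=\alpha\zeta e^{-10K}/2$ suffices. ∎

**Lemma B.4.** *Let $\Sigma\sim\pi$ and $0\preceq E\preceq2I$. For large $N$, the law of $B=(\Sigma+E)^{-1}$ is at most $e^{14N^2}\Gamma$.*

*Proof.* The matrix $\frac38I+\Xi/(24\sqrt N)$ lies in the support of $\pi$ with probability at least $1/2$. Its density is at most $24^D\varphi_0$, where $\varphi_0$ is the density of $\Gamma$ at $0$. This bounds the volume of the support from below, so $\pi$ has density at most $2\cdot24^D\varphi_0$.

The map $B\mapsto B^{-1}-E$ has derivative $H\mapsto-B^{-1}HB^{-1}$, of norm at most $(5/2)^2$ on the support of $B$. So $B$ has density at most $2\cdot150^D\varphi_0$. On this support $\|B\|_F^2\le16N$, and the density of $\Gamma$ is at least $\varphi_0e^{-8N^2}$. The claim follows from $2\cdot150^D\le e^{6N^2}$. ∎

### B.3. Making the Two Inputs Independent

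**Lemma B.5.** *Let $\Sigma\sim\pi$ and $v\mid\Sigma\sim\mathcal N(0,\Sigma^2)$. With $\Xi$ independent of both, set*
$$
Z=\sqrt N\,\Sigma^{-2}-\frac{vv^\top}{2\sqrt N}+\Xi .
$$
*Call $Z$ regular if $\|Z\|\le20\sqrt N$.*

1. *The conditional law of $v$ given $(\Sigma,Z)$ is a measure $\nu_Z$ that depends only on $Z$.*
2. *If $Z$ is regular, then $\nu_Z\le e^{231N}\nu$.*
3. *Given $\Sigma$, the matrix $Z$ is regular with probability $1-o(1)$, uniformly in $\Sigma$.*
4. *On regular matrices, the density of $Z$ given $\Sigma$ is at most $e^{200N^2}$ times the density of $\Xi$.*

*Proof.* Given $\Sigma$, the joint density of $(v,Z)$ is a constant times
$$
\frac1{\det\Sigma}\exp\Big(-\frac12v^\top\Sigma^{-2}v-\frac12\Big\|Z-\sqrt N\Sigma^{-2}+\frac{vv^\top}{2\sqrt N}\Big\|_F^2\Big).
$$
Expanding the square produces $+\frac12v^\top\Sigma^{-2}v$, which cancels the first term. The density becomes
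$$
\frac{\exp\big(-\frac12\|Z-\sqrt N\Sigma^{-2}\|_F^2\big)}{\det\Sigma}\cdot
\exp\Big(-\frac{v^\top Zv}{2\sqrt N}-\frac{\|v\|^4}{8N}\Big),
$$
which proves (1).

We have $d\nu_Z/d\nu=e^\ell/\mathrm E_\nu e^\ell$, where
$$
\ell(v)=\frac{\|v\|^2}2-\frac{v^\top Zv}{2\sqrt N}-\frac{\|v\|^4}{8N}.
$$
For regular $Z$, we have $\ell\le\frac{21}2\|v\|^2-\|v\|^4/(8N)\le221N$. Also $\mathrm E_\nu\ell\ge N/2-10N-(N+2)/8\ge-10N$. Jensen's inequality gives (2).

Write $v=\Sigma w$ with $w\sim\nu$. Then $\|Z\|\le16\sqrt N+\|w\|^2/(8\sqrt N)+\|\Xi\|$, which gives (3).

Finally, given $\Sigma$, the law of $Z$ is a mixture of translates of $\Xi$. Its density is at most that of $\Xi$ at $0$. A regular $Z$ has $\|Z\|_F^2\le400N^2$, which gives (4). ∎

## C. Proof of Main Theorems

### C.1. Proof of Theorem 3.1

Set
$$
J_0=\Big\lceil\frac{36}{\sigma^4\epsilon^2}\Big\rceil,\quad
b=\min\Big\{J_0,\Big\lfloor\frac{m-d-3}2\Big\rfloor\Big\},\quad
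J=b\Big\lceil\frac{J_0}b\Big\rceil,\quad
T=\Big\lceil\chi\log\frac6{\sigma^2\epsilon}\Big\rceil .
$$
Each token holds $x$, $y$, two scalar registers $\hat\mu,\hat s$, and two vector registers $r,a\in\mathbb R^b$. With $2m$ ReLU units, an MLP computes any affine function of the coordinates and their absolute values. In particular, it can overwrite a register.

Chebyshev's inequality gives $\max_i|y_i|\le y_{\max}:=\sqrt{8n_{\max}/\epsilon}$ except with probability $\epsilon/4$. We analyze the network on this event. Take $\omega$ from Lemma B.1. Let $F=O(\log U)$ be the least integer with $2^{F-1}\ge J\omega y_{\max}$ and $3n_{\max}^24^{-F}\le\sigma^2\epsilon/8$.

**Step 1 (Solver and mean).** Set one coordinate of $r$ to $1$. A head with the diagonal mask $M_{ij}=\mathbf 1_{i=j}$ then writes $\kappa(x,x)$ into the query's register $\hat s$. If $\kappa(x,x)$ is a known constant, a bias does this instead.

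With the mask $M_{ij}=\mathbf 1_{i\le n}$, one layer performs the simultaneous updates
$$
r_j\leftarrow(1-\eta\sigma^2)r_j-\eta\sum_{i\le n}\kappa(x_i,x_j)r_i,\qquad
a_j\leftarrow a_j+\beta_t\sum_{i\le n}\kappa(x_i,x_j)r_i . \tag{7}
$$
Suppose that $a=0$ and that one coordinate of $r$ holds $\xi\in\mathbb R^n$ across the context. After $T$ layers, the matching coordinate of the query's register $a$ is $\sum_{t<T}\beta_tk_x^\top R^t\xi$. Taking $\xi=Y$ and $\beta_t=\eta$ gives $\mu_T$, which we copy to $\hat\mu$.

For Remark 3.2, a head with $M_{ij}=\mathbf 1_{i=n+1}$ can load $\xi=k_x$. The same solver then returns $k_x^\top A^{-1}(I-R^T)k_x$, which is within $\rho^T$ of $V_x$.

Under the mask, we instead repeat Steps 2 and 3 for $J/b$ batches of $b$ probes.

**Step 2 (Generating probes).** The tent map $g(z)=1-2|z|$ satisfies $g(\Lambda(\theta))=\Lambda(2\theta)$. Also $\Lambda(\theta)=4|\theta|-1$ for $|\theta|\le1/2$. Therefore
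$$
\Lambda(j\omega y)=g^{\circ F}\big(4|2^{-F}j\omega y|-1\big)\qquad\text{for }|y|\le y_{\max}.
$$
So $F+1$ layers write a batch of probes into $r$ and reset $a$.

**Step 3 (Solving and squaring).** Run (7) with $\beta_t=\sqrt\eta\,c_t$. The query obtains the numbers $u_T^\top\xi^{(j)}$, each of modulus at most $\sqrt n$. Divide them by $n_{\max}$.

We square them by the method of Yarotsky (2017). Iterating $z^2=|z|-\frac14+\frac14g(z)^2$ gives
$$
\Big|z^2-\sum_{i<F}4^{-i}\big(|g^{\circ i}(z)|-\tfrac14\big)\Big|\le4^{-F}\qquad\text{for }|z|\le1 .
$$
Over $F$ layers, apply $g$ to $a$ and subtract the terms of this sum, multiplied by $3n_{\max}^2/J$, from $\hat s$. After all batches, $\hat s$ is within $\sigma^2\epsilon/8$ of
$$
\kappa(x,x)-\frac3J\sum_{j\le J}(u_T^\top\xi^{(j)})^2 .
$$
The depth is $O((J/b)(T+F))$, as claimed.

**Step 4 (Rounding).** Use fixed-point numbers with about $p/2$ bits on each side of the binary point. The quantities $T,J,\omega,2^F$, the depth, the weights and all registers other than $x$ are bounded by $U^{O(1)}$. So there is no overflow, and rounding perturbs the labels and each layer's output by at most $U^{O(1)}2^{-p/2}$. The register $x$ never changes, so the kernel is evaluated at the exact inputs.

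Since $g$ is $2$-Lipschitz, probe generation and squaring each amplify a perturbation by at most $U^{O(1)}2^F$. The context iteration does not amplify it in Euclidean norm, because $\|R\|\le1$. It enters the accumulators with a factor $U^{O(1)}$. Each batch overwrites $r$ and $a$, so amplification does not compound across batches.

Thus $p\ge C\log U$ makes the rounding error of each output moment at most $\sigma^2\epsilon/8$. We round $\sigma^2$ upward in the output head.

**Step 5 (Total variation).** Let $\hat\tau$ be the output variance. Since $\tau,\hat\tau\ge\sigma^2$, the Gaussian KL formula and Pinsker's inequality give
$$
\mathrm{TV}\big(\mathcal N(\mu,\tau),\mathcal N(\hat\mu,\hat\tau)\big)\le\frac{|\mu-\hat\mu|}{2\sigma}+\frac{|\tau-\hat\tau|}{2\sigma^2}.
$$
Clipping $\hat s$ at zero cannot increase its error. By Lemmas A.1 and B.1,
$$
\mathrm E\,\mathrm{TV}\le\frac\epsilon4+\frac1{2\sigma^2}\Big(3\rho^T+\frac3{\sqrt J}+\frac{3\sigma^2\epsilon}8\Big)\le\epsilon .\qquad∎
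$$

### C.2. Proof of Theorem 4.2

Put $\zeta'=\zeta/4$ and $K'=3K+232$. Take $\delta$ from Lemma B.3 for $(K',\zeta')$, and write $B=(\Sigma+E)^{-1}$.

There are at most $2^{2KN^2}$ transcripts $\Pi$. Let $\mathcal R_\Pi$ be the set of $v$ for which Alice sends her messages in $\Pi$ when she receives Bob's messages in $\Pi$. Her output is then a function $\theta_\Pi(v)$. Neither $\mathcal R_\Pi$ nor $\theta_\Pi$ depends on $\Sigma$.

For fixed $\Sigma$, Bob's messages are determined by Alice's. So at most $2^{KN}$ transcripts are compatible with $\Sigma$, and their sets $\mathcal R_\Pi$ partition $\mathbb R^N$.

Introduce $Z$ from Lemma B.5. It is used only in the analysis. For regular $Z$, call $\Pi$ *heavy* if $\nu_Z(\mathcal R_\Pi)\ge\zeta'2^{-KN}$. For heavy $\Pi$ and large $N$, part (2) of the lemma gives $\nu_Z(\cdot\mid\mathcal R_\Pi)\le e^{K'N}\nu$.

Let $\mathcal B(Z)$ be the set of $\Sigma$ for which some heavy $\Pi$ satisfies
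$$
\nu_Z\big(|v^\top Bv-\theta_\Pi(v)|\le\delta\sqrt N\ \big|\ \mathcal R_\Pi\big)\ge\zeta' .
$$
Lemmas B.3 and B.4, with a union bound over $\Pi$, give $\pi(\mathcal B(Z))\le e^{(2K+14-K')N^2}$. By Lemma B.5(4),
$$
\mathrm P\big(Z\text{ regular},\ \Sigma\in\mathcal B(Z)\big)\le e^{(2K+214-K')N^2}=e^{-(K+18)N^2}.
$$
By Markov's inequality, the conditional probability of this event given $\Sigma$ is at most $\zeta'$, outside a set of $\pi$-measure at most $e^{-KN^2}$.

Fix $\Sigma$ outside that set. With probability at least $1-2\zeta'$, the matrix $Z$ is regular and $\Sigma\notin\mathcal B(Z)$. Given such a $Z$, the vector $v$ has law $\nu_Z$. The compatible transcripts that are not heavy have total mass at most $\zeta'$. On each heavy transcript, Alice succeeds with conditional probability less than $\zeta'$. Her total success probability is therefore at most $4\zeta'=\zeta$. ∎

### C.3. Proof of Theorem 4.1

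It suffices to treat a cached predictor. We take $N=n$ in part (a) and $N=\lfloor n/9\rfloor$ in part (b). After enlarging $K$, the budgets are $KN$ and $KN^2$.

From an output $q$, define $\hat\tau$ as the variance of a Gaussian with the same interquartile range. Take $\delta$ from Theorem 4.2 for $(4K,1/80)$. Call a run *accurate* if $|\hat\tau-\tau|\le\delta\gamma_0$.

In Steps 1–4 we fix $n$ distinct context sites and their values $(w_i,\gamma_i)$. We assume that the matrix $W$ with rows $w_i^\top/\sqrt N$ satisfies $W^\top W\succeq I$. The remaining sites form a set $\mathcal Q$ with $|\mathcal Q|\ge N^5/2$. Their values and $\Sigma$ are random as in (4).

**Step 1 (The predictive variance).** Let $\Delta=\operatorname{diag}(\sigma^2+\gamma_i)$ and $E=(W^\top\Delta^{-1}W)^{-1}$. Then $0\preceq E\preceq(\sigma^2+\gamma_0)I\preceq2I$, and $E$ does not depend on $\Sigma$.

For $x\in\mathcal Q$, put $v=\Sigma w_x$. We have $A=W\Sigma W^\top+\Delta$ and $k_x=Wv/\sqrt N$. The Woodbury identity gives $W^\top A^{-1}W=(\Sigma+E)^{-1}$, so
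$$
\tau=\sigma^2+\kappa(x,x)-\frac1Nv^\top(\Sigma+E)^{-1}v. \tag{8}
$$
Since $\Sigma^{-1}-(\Sigma+E)^{-1}\preceq\Sigma^{-1}E\Sigma^{-1}$, we also have
$$
\tau\le\sigma^2+\gamma_0+\frac1Nw_x^\top Ew_x\le3(\sigma^2+\gamma_0)\qquad\text{if }\|w_x\|^2\le\tfrac32N. \tag{9}
$$

**Step 2 (One advice string and one query).** Fix $s$, a site $x\in\mathcal Q$, and $(w_a,\gamma_a)$ for all $a\ne x$. We claim that
$$
\mathrm P_{w_x,\gamma_x}(\text{the run is accurate})\le\tfrac14 \tag{10}
$$
for all $\Sigma$ outside a set of $\pi$-measure at most $\beta:=16\sqrt N\,e^{-4KN^2}$.

For each $t\in[0,1]$, consider the run in which the entry $\kappa(x,x)$ is replaced by $t$. Alice and Bob can simulate it. At the start of a round, both know the earlier states and hence the requested pairs. Alice knows $t$ and the entries $\kappa(x,a)=v^\top w_a/N$ for $a\neq x$. Bob knows every entry that does not involve $x$. He sends the requested rounded values, padded to a fixed length. Alice computes the next state and sends it back.

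At the end Alice outputs $\theta=N(\sigma^2+t-\hat\tau)$. Let $\phi(\Sigma,t)$ be her success probability in the sense of Theorem 4.2. For each $t$,
$$
\pi\{\Sigma:\phi(\Sigma,t)>1/80\}\le e^{-4KN^2}.
$$
By Fubini's theorem and Markov's inequality, for $\Sigma$ outside a set of measure at most $\beta$, the set $\{t\in[0,1]:\phi(\Sigma,t)>1/80\}$ has length at most $\gamma_0/16$. Fix such a $\Sigma$.

In the actual run, $t=w_x^\top\Sigma w_x/N+\gamma_x$. By (8), the run is accurate exactly when Alice succeeds at this $t$. The first summand has mean $\bar t\in[\frac14,\frac12]$ and variance at most $\gamma_0^2/2$. Hence $t\in[\bar t-2\gamma_0,\bar t+3\gamma_0]\subset[0,1]$ except with probability $1/8$. Given $v$, the density of $t$ is at most $1/\gamma_0$. So the probability of an accurate run is at most
$$
\frac18+\frac1{\gamma_0}\int_{\bar t-2\gamma_0}^{\bar t+3\gamma_0}\phi(\Sigma,t)\,dt\le\frac18+\frac5{80}+\frac1{16}=\frac14 .
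$$

**Step 3 (All advice strings and most queries).** We use a moment argument in the style of Impagliazzo and Kabanets (2010). Fix $s$. Let $X$ be the fraction of sites in $\mathcal Q$ with an accurate run, and let $k=\lceil3KN^2\rceil$. Draw $a_1,\dots,a_k$ independently and uniformly from $\mathcal Q$. Then $P_j:=\mathrm EX^j$ is the probability that the runs on $a_1,\dots,a_j$ are all accurate.

A run *touches* its own query site and the sites of the entries it requests. It touches at most $2KN^2+1$ sites. Given the kernel and $a_1,\dots,a_{j-1}$, the chance that the earlier runs touch $a_j$ is at most $k(2KN^2+1)/|\mathcal Q|$. For large $N$ this is at most $1/12$.

Now fix $a_1,\dots,a_j$. Consider the event that the earlier runs are accurate and do not touch $a_j$. It does not depend on $(w_{a_j},\gamma_{a_j})$, because changing these values alters neither those runs nor their targets. Integrating over $(w_{a_j},\gamma_{a_j})$ and using (10) gives
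$$
P_j\le\tfrac1{12}P_{j-1}+\tfrac14P_{j-1}+\beta .
$$
Thus $P_k\le3^{-k}+\frac32\beta$, and $\mathrm P(X\ge\frac12)\le(2/3)^k+\frac32\,2^k\beta$.

There are at most $2^{KN^2+1}$ advice strings. The probability that any of them has $X\ge\frac12$ is at most
$$
2\,(16/27)^{KN^2}+96\sqrt N\,(16/e^4)^{KN^2}=e^{-\Omega(N^2)}. \tag{11}
$$

**Step 4 (From variance to total variation).** Suppose $\mathrm{TV}(p_n,q)=\alpha\le1/8$. Then the two distribution functions differ by at most $\alpha$. The standard normal quantile function is Lipschitz on $[\frac18,\frac78]$, so the quartiles differ by $O(\alpha\sqrt\tau)$. Hence $|\hat\tau-\tau|\le C_0\alpha\tau$ for an absolute constant $C_0$.

By (9), every inaccurate run with $\|w_x\|^2\le\frac32N$ therefore satisfies
$$
\mathrm{TV}(p_n,q)\ge\min\Big\{\frac18,\frac{\delta\gamma_0}{3C_0(\sigma^2+\gamma_0)}\Big\}\ge c'\min\Big\{1,\frac1{\sigma^2\sqrt n}\Big\}, \tag{12}
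$$
whatever the labels are.

**Step 5 (The two designs).** With probability $1-e^{-\Omega(N)}$, all sites satisfy $\|w_a\|^2\le\frac32N$. On this event, $\kappa(x,x)\le\frac34+\gamma_0\le1$ everywhere.

For (a), give the context sites the fixed values $w_i=\sqrt N e_i$ and $\gamma_i=0$. Then $W=I$ and $G=\Sigma$. By (11), some kernel satisfies the norm bounds and makes every advice string inaccurate on more than half of $\mathcal Q$. The query is independent of the advice, so (12) gives (3).

For (b), the context sites are distinct except with probability at most $n^{-3}/2$. Given distinct sites, apply (5) with $t=\sqrt N$. For large $n$, it shows that $W^\top W\succeq I$ and $\|W\|\le5.1$, except with probability $2e^{-N/2}$. In that case $\|G\|\le15$.

Now condition on the context sites and their values, and apply (11). With probability at least $1-n^{-3}$ over the kernel and the context sites, $\|G\|\le15$ and every advice string is inaccurate on more than half of $\mathcal Q$.

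By Markov's inequality, there is a kernel satisfying the norm bounds for which this holds with probability at least $1-n^{-2}$ over the context sites. For that kernel the run is inaccurate with probability at least $1/3$, and (12) gives (3). ∎

### C.4. Proof of Corollary 5.1

For the upper bound, apply Theorem 3.1 with $m=6$ and $[\lambda_-,\lambda_+]=[\frac14+\sigma^2,\frac12+\sigma^2]$. Then $\chi\le2$ and $U\le n_{\max}^2$, and $p=O(\log n_{\max})$ also represents the inputs exactly. Remark 3.2 gives the two polylogarithmic bounds.

For the lower bound, take $c$ from Theorem 4.1 and set $n=\lfloor c^2/(4\sigma^4\epsilon^2)\rfloor\le n_{\max}$. If $\epsilon$ is small enough, then $n\ge n_0$ and $\epsilon<c$. The problem in Theorem 4.1(a) is admissible. On it, every masked transformer of size at most $n$, with an output head of at most $n^2$ bits, has error at least $\min\{c,2\epsilon\}>\epsilon$. Hence $S^*>n$. ∎
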